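\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Vm}{V_{\max}}
\newcommand{\Rm}{R_{\max}}

\title{Lookahead Planning in Mixed Traffic:\\ A Corrected Regret Bound and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An automated vehicle (AV) that shares the road with a human-driven vehicle (HV) has to plan against an imperfect forecast of the human's actions. The main theorem of Wang, Fang and Zhang (2025) bounds the regret of such an AV under $L$-step lookahead planning. We ask whether this theorem has a simple proof. It cannot be proved at full strength, because it is false as stated: in a two-lane example the regret exceeds the bound by an arbitrarily large factor, even under the Lipschitz condition used in the published proof. We give a short, self-contained proof of a corrected bound under explicit regularity assumptions, and show that its constants are sharp. The proof adds a constant to the predicted reward, which changes no decision, and then uses only monotonicity. As a corollary, the published inequality holds under explicit conditions on the initialization, the update schedule and the lookahead length.
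\end{abstract}

\section{Introduction}

Automated vehicles (AVs) drive among human-driven vehicles (HVs) whose actions they can only estimate. A planner that looks several steps ahead relies less on its terminal value estimate, but more on its forecast of the human. If each plan supplies the terminal value of the next, forecast errors also pass from one interaction to another.

Wang, Fang and Zhang \cite{WFZ} model this situation. Their main result, Theorem~4.6, bounds the AV's average regret by a sum of $L$ prediction-error terms plus a term of order $1/T$. The argument separates function approximation error from modeling error, interpolates between true and predicted rollouts, computes Wasserstein distances between Gaussians, and solves a recursion over the interactions. We consider two questions: {\it 1) When is the published bound true? 2) How little is needed to prove a correct one?}

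Our contributions are the following.

{\bf (1) The published theorem is false as stated.} Under its stated hypotheses it fails for every discount factor $\gamma$ and every $L$ (Appendix~\ref{app:counter}). With Lipschitz hypotheses added, it still fails for every fixed $L$, by a factor that is unbounded as $\gamma\to1$ (Proposition~\ref{prop:counter}). We therefore do not prove it at full strength.

{\bf (2) A sharp corrected bound has a short proof.} In Theorem~\ref{thm:main}, the published sum is replaced by $2/(1-\gamma)$ times its \emph{first term}. The proof, in Appendix~\ref{app:proof}, uses none of the four steps listed above and cites no performance bound. Corollary~\ref{cor:published} recovers the published inequality in an explicit range of parameters.

\section{Related Work}

{\bf Mixed Autonomy.} The model and the quantities in our bounds come from \cite{WFZ}. We know of no other proof, and no earlier correction, of its Theorem~4.6. We do not treat its bounds for the HV or for the joint system.

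{\bf Model-based RL.} Xiao et al.\ \cite[Theorem~1]{Xiao} bound the error of a multi-step value estimate using Wasserstein distances and the Lipschitz constant of the estimated values. Our regularity assumption is of the same kind. Sikchi et al.\ \cite{Sikchi} and Bhardwaj et al.\ \cite{Bhardwaj} bound the loss of lookahead policies with a fixed terminal value and model error in total variation. The closest result to ours is that of Bozkurt et al.\ \cite[Theorem~2]{Bozkurt}. In the bounded case, it says that an optimal policy of an approximate model loses at most $2/(1-\gamma)$ times the Bellman mismatch at that model's optimal value. Lemma~\ref{lem:gap} is a counterpart for finitely many backups, with a small further gain from the separable reward.

{\bf Monotone Value Iteration.} Our tools are classical. Bounding values by constant shifts goes back to MacQueen \cite{MacQueen}, and shifts of the cost also appear in \cite{Bozkurt}. Sidford et al.\ \cite{Sidford} use increasing iterates to pass from values to policies without losing a factor $1/(1-\gamma)$. The fact that optimistic and pessimistic estimates differing by a constant share their greedy actions is used in \cite{ModelFree}. We contribute the counterexamples and a combination of these tools that gives sharp constants in the present model.

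\section{Preliminary}

{\bf Stochastic Game.} The state space $\mathcal X$ is a Borel subset of a Euclidean space, the AV has $M<\infty$ actions, and $\gamma\in(0,1)$. The transition law and the reward $r_A(x,a,u_H)\in[0,\Rm]$ are defined for all $u_H\in\mathbb R^d$. As in \cite{WFZ}, the HV's behavior is held fixed. We write it as $u_H(x)$; a prescribed action sequence is covered by including time in the state. Put $r(x,a)=r_A(x,a,u_H(x))$, and let $x'$ denote the true next state.

{\bf Value Function.} Let $V^\pi$ be the true discounted return of a policy $\pi$, let $\pi^*$ be a stationary optimal policy, and put $V^*=V^{\pi^*}$. For bounded measurable $v$, define
\[
(\B_av)(x)=r(x,a)+\gamma\E v(x'),\qquad (\B_\pi v)(x)=(\B_{\pi(x)}v)(x),\qquad \B v=\max_a\B_av .
\]
These operators are monotone, and adding a constant $c$ to $v$ adds $\gamma c$ to the output. Moreover,
\begin{equation}\label{eq:compare}
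v\le \B_\pi v+c\quad\Longrightarrow\quad v\le V^\pi+\frac{c}{1-\gamma}.
\end{equation}
Indeed, iteration gives $v\le\B_\pi^kv+c(1+\dots+\gamma^{k-1})$, and $\B_\pi^kv\to V^\pi$.

{\bf Notations.} Inequalities between functions are pointwise, and $\|\cdot\|$ is the Euclidean norm. For a prediction bias $\mu_A$ and noise level $\sigma_A$, put $m_l=l(l+1)/2$ and
\[
\mathcal E_A(l)=m_l^2\|\mu_A\|^2+m_l\,d\sigma_A^2,\qquad
\delta=\sqrt{\mathcal E_A(1)},\qquad
\Delta_L=\sum_{l=1}^L(\Vm+l\Rm)\gamma^l\sqrt{\mathcal E_A(l)} .
\]
In particular, $\Delta_1=\gamma(\Vm+\Rm)\delta$.

\subsection{Modeling AV-HV Interaction: Prediction and Planning}\label{sec:model}

{\bf AV's Prediction.} At each step the AV predicts $u_H+\epsilon_A$, with independent errors $\epsilon_A\sim\mathcal N(\mu_A,\sigma_A^2I)$. In the non-linear model of \cite{WFZ}, the gap between true and predicted states is a diffusion with drift $\mu_A$ and covariance $\sigma_A^2I$ per step. We need only its first step: for every $(x,a)$, the predicted next state $\hat x'$ is coupled with $x'$, and by Cauchy--Schwarz
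\begin{equation}\label{eq:delta}
\E\|\epsilon_A\|\le\delta,\qquad \E\|\hat x'-x'\|\le\delta .
\end{equation}
Put $\hat r(x,a)=\E\,r_A(x,a,u_H(x)+\epsilon_A)$ and $(\hat\B_av)(x)=\hat r(x,a)+\gamma\E v(\hat x')$.

{\bf AV's Lookahead Planning.} Starting from a bounded $v_0=\hat V_0$, define
\[
v_n=\max_a\hat\B_av_{n-1},\qquad \pi_n(x)\in\arg\max_a(\hat\B_av_{n-1})(x),
\]
with any measurable rule for ties. Each plan uses the value of the previous plan as its terminal value. Hence the policy at interaction $t$ is $\hat\pi_t=\pi_{n_t}$, where $n_t\ge1$ counts the backups behind it. For an initial law $\rho_0$, the regret is
\[
\mathcal R_A(T)=\frac1T\sum_{t=1}^T\E_{x\sim\rho_0}\bigl[V^*(x)-V^{\hat\pi_t}(x)\bigr].
\]
The recursion in Section~3.1 of \cite{WFZ} corresponds to $n_t=tL$. The proof there counts a discount $\gamma^{L+1}$ per update and a further $\gamma^L$ for the final lookahead, which corresponds to $n_t=t(L+1)+L$. We allow any schedule.

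\begin{remark}[Form of the Planner]
The planner in \cite{WFZ} is written as a maximum over action sequences, but its proof works with feedback policies. We use feedback policies. The two agree in deterministic models and in the example of Proposition~\ref{prop:counter}. Appendix~\ref{app:general} treats action sequences, as well as errors that grow with planning depth.
\end{remark}

\section{Characterization of AV's Learning Performance}

\subsection{The Published Regret Bound}

The theorem of \cite{WFZ} has two hypotheses. The first says that values are at most $\Vm$, and names the mean of $V^*-\hat V_t$ as $\mu_{v,t}$. The second imposes the following form on the AV's reward, and the analogous form on the HV's.

\begin{assumption}[Reward Structure]\label{as:reward}
We have $r_A(x,a,u_H)=f_A(x,u_H)+a^\top S_Aa$, where $S_A$ is positive definite with largest eigenvalue $s_{\max}$.
\end{assumption}

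The published conclusion is
\begin{equation}\tag{W}\label{eq:W}
\mathcal R_A(T)\le\Delta_L+\frac{\gamma^L}{T}\bigl(\Gamma\mu_{v,0}+\Lambda\kappa\bigr),
\end{equation}
where $\kappa=s_{\max}M\sigma_A^2+(s_{\max}+\lambda)\|\mu_A\|^2$ and
\[
\Gamma=\sum_{t=1}^T\gamma^{t(L+1)},\qquad
\Lambda=\sum_{k=0}^T\prod_{i=0}^k\Bigl(\gamma^{i(L+1)}\,\frac{\gamma(1-\gamma^L)}{1-\gamma}\Bigr).
\]
The constant $\lambda\ge0$ does not depend on $T$. In our examples it equals $s_{\max}/\mu_A$. The $k$th term of $\Lambda$ contains the factor $\gamma^{(L+1)k(k+1)/2}$, so both $\Gamma$ and $\Lambda$ stay bounded in $T$. Thus the right side of \eqref{eq:W} tends to $\Delta_L$ as $T\to\infty$.

Boundedness alone does not prevent a small forecast error from having a large effect. Some regularity is needed.

\begin{assumption}[Regularity]\label{as:lip}
(i) Every $v_n$ is $\Vm$-Lipschitz. (ii) The function $f_A$ is $\Rm$-Lipschitz in $u_H$.
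\end{assumption}

Part (i) is absent from the published statement, but its proof takes $\Vm$ to be the Lipschitz constant of the estimated values. Part (ii) is our addition. It is automatic if the HV affects the reward only through the state.

{\bf An Illustrative Example: Choosing a Lane.} Even with both parts, \eqref{eq:W} fails. Suppose that the AV must commit to one of two lanes, and that a small drift in its forecast makes the worse lane look better. The value updates accumulate this drift over the whole discounted future, however short each lookahead is.

\begin{proposition}[Failure of the Published Bound]\label{prop:counter}
Fix $\gamma\in(0,1)$ and $\theta\ge0$. Let $d=1$, $\Rm=1$, $\Vm=1/(1-\gamma)$, $\hat V_0=0$, $\mu_A=\mu$ and $\sigma_A=\theta\mu$. For all small $\mu>0$ there is a game satisfying the two hypotheses of \cite{WFZ}, condition \eqref{eq:delta} and Assumption~\ref{as:lip} such that, whenever $n_t\to\infty$,
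\[
\lim_{T\to\infty}\mathcal R_A(T)=(1+o(1))\,\frac{2\gamma(\Vm+\Rm)\mu}{1-\gamma}\qquad(\mu\to0).
\]
\end{proposition}

Here $\Delta_L\le c\,\gamma(\Vm+\Rm)\mu$, where $c=\sum_{l\le L}l\sqrt{m_l^2+\theta^2m_l}$ does not depend on $\gamma$. So \eqref{eq:W} fails once $1-\gamma<2/c$, and no factor independent of $\gamma$ repairs it. For $L=1$ and $\theta=0$ it fails for every $\gamma$. The construction is in Appendix~\ref{app:counter}.

{\bf The Gap in the Published Proof.} Appendix~A of \cite{WFZ} derives a recursion of the form $\mu_{v,t+1}\le\gamma^{L+1}\mu_{v,t}+c'$. Summed over $T$ interactions, the constant $c'$ contributes an amount of order $T$, but it is recorded as the bounded quantity $\Lambda\kappa$. That proof also identifies the true return of the planner's policy with its predicted return. Our example refutes \eqref{eq:W} with either notion of return.

\subsection{Regret of AV: The Corrected Bound}

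We compare the AV's true return directly with value iteration in the true model.

\begin{lemma}[AV's Performance Gap]\label{lem:gap}
In the model of Section~\ref{sec:model}, suppose that Assumptions~\ref{as:reward} and~\ref{as:lip} hold and that $v_0\le\B v_0$. Then for every $n\ge1$,
\[
\B^nv_0\le V^{\pi_n}+\frac{2\Delta_1}{1-\gamma}.
\]
\end{lemma}

The published statement does not specify the distribution behind $\mu_{v,0}$, and its proof averages along an optimal trajectory. Accordingly, let $x_n^*$ be the state after $n$ steps of $\pi^*$ from $\rho_0$, and let $\mu_{v,0}$ be any number with
\begin{equation}\label{eq:mu}
\E\bigl[(V^*-\hat V_0)(x_n^*)\bigr]\le\mu_{v,0}\qquad\text{for all }n\ge1 .
\end{equation}
If $\rho_0$ is invariant under $\pi^*$, the signed mean under $\rho_0$ qualifies. The supremum of $V^*-\hat V_0$ always does. Finally, put $\beta=\sup_x(\hat V_0-\B\hat V_0)(x)$.

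\begin{theorem}[Regret of AV]\label{thm:main}
In the model of Section~\ref{sec:model}, suppose that Assumptions~\ref{as:reward} and~\ref{as:lip} hold. Then for every schedule and every $T\ge1$,
\[
\mathcal R_A(T)\le\frac{2\gamma(\Vm+\Rm)}{1-\gamma}\sqrt{\mathcal E_A(1)}
+\frac1T\Bigl(\mu_{v,0}+\frac{\beta}{1-\gamma}\Bigr)\sum_{t=1}^T\gamma^{n_t}.
\]
\end{theorem}

If $\hat V_0$ is zero, or is the true value of a stationary policy, then $\beta\le0$ and the $\beta$ term can be dropped. The proof uses $\Vm$ and $\Rm$ only as Lipschitz constants, and uses Assumption~\ref{as:reward} only to separate $a$ from $u_H$.

{\bf Sharpness of the Constants.} Proposition~\ref{prop:counter} with $\theta=0$ attains the first term asymptotically. A delayed reward does the same for the second term at $T=1$ (Appendix~\ref{app:counter}). So neither term can be multiplied by a constant less than one.

\section{Regret Dynamics and the Lookahead Length}

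We can now say when the published inequality survives.

\begin{corollary}[Recovery of the Published Bound]\label{cor:published}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that $\hat V_0\le\B\hat V_0$, that $n_t=t(L+1)+L$, and that
\begin{equation}\label{eq:range}
\Delta_L\ge\frac{2\Delta_1}{1-\gamma}.
\end{equation}
Then \eqref{eq:W} holds for every $T$, even with $\Lambda\kappa$ deleted.
\end{corollary}

Indeed, $\beta\le0$ and $\sum_{t\le T}\gamma^{n_t}=\gamma^L\Gamma$.

{\bf Necessity of the Conditions.} Take $\sigma_A=0$, $\mu_A\ne0$, $\Rm=1$ and $\Vm=1/(1-\gamma)$. Then \eqref{eq:range} depends only on $\gamma$ and $L$. Whenever it fails, Proposition~\ref{prop:counter} gives a game that violates \eqref{eq:W}, so the condition is exact in this case. Appendix~\ref{app:counter} shows that the conditions on regularity, initialization and schedule cannot be omitted either.

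{\bf Impact of the Lookahead Length.} The default parameters of \cite{WFZ} are $\gamma=0.85$, $L=5$, $\Vm=10$, $\Rm=1$, $\mu_A=1.8$ and $\sigma_A=1$. With $d=1$, the two sides of \eqref{eq:range} are about $472$ and $257$, so the condition holds.

It also holds whenever $h:=1-\gamma\le0.05$ and $L\ge4/\sqrt h$. To see this, put $k=\lceil4/\sqrt h\,\rceil$ and use $\mathcal E_A(l)\ge l^2\delta^2/2$ and $\gamma^{l-1}\ge1-(l-1)h$:
\[
\frac{\Delta_L}{\Delta_1}\ge\sum_{l=1}^k\frac{l\gamma^{l-1}}{\sqrt2}
\ge\frac{k(k+1)}{2\sqrt2}\Bigl(1-\frac{2(k-1)h}{3}\Bigr)
\ge\frac{8}{\sqrt2\,h}\Bigl(1-\frac{8\sqrt h}{3}\Bigr)>\frac2h .
\]

{\bf Goodhart's Law.} The growth of $\Delta_L$ with $L$ is interpreted in \cite{WFZ} as an instance of Goodhart's law. In the model of Section~\ref{sec:model}, the sharp persistent term does not depend on $L$. A longer lookahead may still hurt in a particular game, or when the one-step error grows with depth.

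\section{Conclusion}

The main regret bound of \cite{WFZ} is false as stated. Under Lipschitz regularity and a fixed law for the prediction error, its persistent term can be replaced by $2\Delta_1/(1-\gamma)$, and this constant is sharp. One constant shift and monotonicity prove the corrected bound, which implies the published inequality under the conditions of Corollary~\ref{cor:published}.

\appendix
\bigskip
\noindent{\Large\bf Appendix}

\section{Proof of the Corrected Regret Bound}\label{app:proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Run the planner from $w_0=v_0$ with $\tilde\B_a:=\hat\B_a+(\Rm+\gamma\Vm)\delta$ in place of $\hat\B_a$. Each iterate $w_k$ differs from $v_k$ by a constant. So $w_k$ is $\Vm$-Lipschitz, and $\pi_n$ still attains the maximum defining $w_n$.

Put $b=\hat r-r+\Rm\delta$. By Assumption~\ref{as:reward}, $b$ does not depend on the action. By \eqref{eq:delta} and Assumption~\ref{as:lip}, we have $0\le b\le2\Rm\delta$ and $|\E w_k(\hat x')-\E w_k(x')|\le\Vm\delta$. Therefore
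\begin{equation}\label{eq:sandwich}
\B_aw_k\ \le\ \tilde\B_aw_k-b\ \le\ \B_aw_k+2\gamma\Vm\delta .
\end{equation}

The left inequality gives $w_{k+1}\ge w_{k+1}-b\ge\B w_k$. By induction, $w_n-b\ge\B^nv_0$. Also $w_1\ge\B w_0\ge w_0$, so the $w_k$ are nondecreasing, because $\max_a\tilde\B_a$ is monotone.

Thus $w_{n-1}\le w_n\le(w_n-b)+2\Rm\delta$, and the right inequality at $a=\pi_n(x)$ gives
\[
w_n-b\le\B_{\pi_n}w_{n-1}+2\gamma\Vm\delta\le\B_{\pi_n}(w_n-b)+2\Delta_1 .
\]
By \eqref{eq:compare}, $\B^nv_0\le w_n-b\le V^{\pi_n}+2\Delta_1/(1-\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start instead from $u=\hat V_0-\beta/(1-\gamma)$. This changes no decision and no Lipschitz constant, and $u-\B u=\hat V_0-\B\hat V_0-\beta\le0$. Since $V^*=\B_{\pi^*}^nV^*$ and $\B^nu\ge\B_{\pi^*}^nu$, Lemma~\ref{lem:gap} gives
\[
\E_{\rho_0}[V^*-V^{\pi_n}]-\frac{2\Delta_1}{1-\gamma}
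\le\E_{\rho_0}\bigl[\B_{\pi^*}^nV^*-\B_{\pi^*}^nu\bigr]
=\gamma^n\E\bigl[(V^*-u)(x_n^*)\bigr]
\le\gamma^n\Bigl(\mu_{v,0}+\frac{\beta}{1-\gamma}\Bigr),
\]
by \eqref{eq:mu}. Average over $n=n_1,\dots,n_T$.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter} and Further Examples}\label{app:counter}

{\bf The Game.} The state is $(i,z)\in\{-1,0,1\}\times\mathbb R$. Here $i$ is the AV's lane, with $0$ meaning undecided, and $z$ is the HV's position. The start is $x_0=(0,0)$, and the AV's actions are $a=\pm1$. The HV has actions $\{0,1\}$ and reward $u_H^2/2$, and its fixed behavior is to play $0$. Let $\phi$ clip a real number to $[-\frac14,\frac14]$, and let $0<g\le\frac14$. Set
\[
i'=\begin{cases}a,&i=0,\\ i,&i\ne0,\end{cases}\qquad z'=z+u_H,\qquad
r_A=\tfrac12a^2+i\bigl(g-\phi(z+u_H)\bigr).
\]

{\bf The Hypotheses.} Rewards lie in $[0,1]$ and satisfy Assumption~\ref{as:reward}, so all values lie in $[0,\Vm]$. After $l$ steps the lane is predicted exactly, and the error in position is the sum $Z_l\sim\mathcal N(l\mu,l\theta^2\mu^2)$ of $l$ prediction errors. This is the diffusion of \cite{WFZ} in the coordinate $z$, and \eqref{eq:delta} holds.

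Rewards are $1$-Lipschitz in $z$ and in $u_H$, and $z$ evolves by translation. By induction, $v_n$ is $(1+\dots+\gamma^{n-1})$-Lipschitz in $z$. States with different $i$ are at distance at least $1$, and their values differ by at most $\Vm$. Hence Assumption~\ref{as:lip} holds.

{\bf The Regret.} Only the first action matters. In the true game $z$ stays at $0$, so choosing lane $-1$ loses $2\gamma g/(1-\gamma)$. After $n$ backups, the predicted advantage of lane $+1$ over lane $-1$ is
\[
2\sum_{l=1}^{n-1}\gamma^l\bigl(g-\E\phi(Z_{l+1})\bigr)\ \longrightarrow\ 2\Bigl(\frac{\gamma g}{1-\gamma}-G\Bigr),
\qquad G:=\sum_{l\ge1}\gamma^l\,\E\phi(Z_{l+1}).
\]
The law of $Z_l/\mu$ does not depend on $\mu$. Also $|\phi(z)|\le|z|$ and $\E|Z_l/\mu|\le l(1+\theta)$. As $\mu\to0$, dominated convergence gives
\[
\frac G\mu\to\sum_{l\ge1}(l+1)\gamma^l=\frac{\gamma(2-\gamma)}{(1-\gamma)^2}=\frac{\gamma(\Vm+\Rm)}{1-\gamma}.
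\]
Choose $g$ so that $\gamma g/(1-\gamma)=(1-\mu)G$. For small $\mu$ we have $0<g\le\frac14$, and the limiting advantage is $-2\mu G<0$. So the AV chooses lane $-1$ for all large $n$, and $\mathcal R_A(T)\to2(1-\mu)G$. This proves Proposition~\ref{prop:counter}. \qed

\medskip
If regret is measured with the predicted return instead, then $V^*(x_0)-v_n(x_0)\to(1-2\mu)G$. This is asymptotically half as large, so \eqref{eq:W} still fails by an unbounded factor.

{\bf Regularity.} Take $\sigma_A=0$ and $g=\frac18$, and replace $\phi(z+u_H)$ by either $\phi(z/\mu)$ or $\phi(u_H/\mu)$. Both variants satisfy the two hypotheses of \cite{WFZ}. The first also satisfies Assumption~\ref{as:lip}(ii), and the second satisfies Assumption~\ref{as:lip}(i). In both, the predicted value of $\phi$ is $\frac14$ from step $1$ on. For all $n\ge2$, the AV therefore chooses lane $-1$ and loses $\gamma/(4(1-\gamma))$. Since $\Delta_L\to0$ as $\mu\to0$, \eqref{eq:W} fails for every $\gamma$ and $L$.

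{\bf Initialization.} In the original game take $\sigma_A=0$, $g=\frac18$ and $\hat V_0\equiv\Vm$. Rewards are at most $\frac78$, so the mean of $V^*-\hat V_0$ is at most $-\Vm/8$ under every distribution. As $\mu\to0$, both $\Delta_L$ and $\kappa$ vanish, and the right side of \eqref{eq:W} becomes negative. Regret is never negative.

{\bf Schedule.} Fix $n\ge1$ and a small $\zeta>0$. Let the actions be $\{0,1\}$, and let the state record the time and the first action, in integer coordinates. The reward is $\zeta a^2+f(x)$, where $f=1-\zeta$ from time $n$ on if the first action was $0$, and $f=0$ otherwise. Nothing depends on $u_H$, so we take $\sigma_A=0$ and let $\mu_A\to0$. Both assumptions hold with $\Rm=1$, $\Vm=1/(1-\gamma)$ and $\hat V_0=0$, and we may take $\mu_{v,0}=\Vm$.

The policy $\pi_n$ sees only times $0,\dots,n-1$, so it begins with action $1$. It loses $\gamma^n(1-\zeta)\Vm-\zeta$, which tends to $\gamma^n\mu_{v,0}$ as $\zeta\to0$. This shows that the second term of Theorem~\ref{thm:main} is sharp at $T=1$. For the schedule $n_t=tL$ and $T=1$, the loss approaches $\gamma^L\Vm$, whereas the right side of \eqref{eq:W} approaches $\gamma^{2L+1}\Vm$.

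\section{Generalization to Other Planners}\label{app:general}

{\bf Action Sequences under Random Dynamics.} For $L\ge2$, a planner that commits to an action sequence can have persistent regret with no prediction error. Offer it a choice between a sure payment of $\frac38$ at time $2$ and a gamble. The gamble pays $\frac12$ at time $2$ if the action at time $1$ matches a fair coin revealed just before that action. Use actions $\pm1$, add $\frac12a^2$ to every reward, and take $\hat V_0=0$. Feedback wins the gamble surely, but a fixed sequence values it at $\frac14$. From the second interaction on, this planner declines the gamble and loses $\gamma^2/8$. So \eqref{eq:W} fails under this reading too.

{\bf A General Bound.} The classical argument of Singh and Yee \cite{SinghYee} gives a bound for any planner with controlled $L$-step error. Suppose that $\hat\pi_t$ is greedy for scores $\hat Q_t$, that $\hat V_t=\max_a\hat Q_t(\cdot,a)$, and that
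\[
|\hat Q_t(\cdot,a)-\B_a\B^{L-1}\hat V_{t-1}|\le D\qquad\text{for all }a,t.
\]
Put $e_0=\sup|\hat V_0-V^*|$ and $e_t=\max_a\sup|\hat Q_t(\cdot,a)-\B_aV^*|$. Contraction gives $e_t\le D+\gamma^Le_{t-1}$, so $e_t\le D/(1-\gamma^L)+\gamma^{tL}e_0$. Greediness gives $V^*\le\B_{\hat\pi_t}V^*+2e_t$. By \eqref{eq:compare},
\[
\mathcal R_A(T)\le\frac{2}{(1-\gamma)(1-\gamma^L)}\Bigl(D+\frac{\gamma^Le_0}{T}\Bigr).
\]
Suppose that Assumption~\ref{as:lip}(ii) holds and that the planner's value estimates, including intermediate ones, are $\Vm$-Lipschitz. Then
\[
D=\sum_{l=1}^L\gamma^{l-1}(\Rm+\gamma\Vm)\sqrt{\mathcal E_A(l)}\le\Delta_L/\gamma
\]
is admissible in each of the following cases.
\begin{itemize}
\item The planner uses feedback, and its $l$th stage satisfies \eqref{eq:delta} with $\sqrt{\mathcal E_A(l)}$ in place of $\delta$. That backup errs by at most $(\Rm+\gamma\Vm)\sqrt{\mathcal E_A(l)}$, and the error is discounted by $\gamma^{l-1}$.
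\item The planner uses action sequences against a prescribed HV sequence, the true dynamics are deterministic, $f_A$ is $\Vm$-Lipschitz in $x$, and the state error follows the diffusion. Its expected norm after $l$ steps is at most $\sqrt{\mathcal E_A(l)}$. Compare the true and predicted returns of each sequence term by term, and then maximize.
\end{itemize}
We do not claim that this more general bound is sharp.

\end{document}
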